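\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url,enumerate}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\w}{\omega}
\newcommand{\W}{\Omega}
\newcommand{\U}{\mathcal{U}}
\newcommand{\refeqn}[1]{(\ref{eq:#1})}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf
Exact Worst-Case Torque Noise Margin of the Wu--Lee Angular Velocity Observer for Inertia Ratios up to Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines how much white torque noise is tolerated by the angular velocity observer of Wu and Lee on the special orthogonal group. Let $\Gamma=k_Ek_v\Delta^2/(8\lam_M)$, where $k_E,k_v$ are the observer gains, $\lam_M$ is the largest moment of inertia, and $\Delta$ is the smallest gap between the critical values of the attitude error function. Suppose that the inertia ratio is at most three, or that the angular velocity has bounded moments of all orders. Then the $m$-th moment of the estimation error is bounded for all such motions, all initial estimates, and all noise of total intensity at most $\sigma^2$ if and only if $(m+1)\sigma^2<\Gamma$. For diagonal inertia matrices of ratio at most three, the same worst-case threshold governs the true angular velocity under their velocity-free controller. Under isotropic noise of any positive intensity, some moment of the error is unbounded, whatever the body, the gains, and the initial estimate. Strong isotropic noise causes almost sure divergence. The isotropic thresholds are found exactly for a spherical body with equal weights.
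\end{abstract}

\section{Introduction}

When rate gyros are absent or have failed, the angular velocity of a rigid body has to be reconstructed from its attitude. A model-based observer does this by integrating the applied torque and correcting the result with an attitude error. Any noise in the torque is integrated as well. The correction has to remove it, although the attitude error is bounded and the angular velocity error is not.

Several observers are known to converge in the absence of noise. Salcudean constructed one with quaternions~\cite{Sal91}, and Chunodkar and Akella combined a switching observer with a tracking controller~\cite{Chu14}. Wu and Lee gave a smooth observer on $\SO$, for which the angular velocity error converges from arbitrary initial estimates~\cite{WuLee}. They also presented a separation-type property under a condition that keeps the inertia ratio below three. Later designs include a globally exponentially stable hybrid observer~\cite{Ber16}, a continuous observer whose gains depend on a bound for the angular velocity~\cite{Sar16}, and an observer whose attitude estimate is not confined to $\SO$~\cite{Fer21}.

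Less is known about perturbations. Robustness to small measurement noise on compact sets is shown in~\cite{Fer21}, and bounded torques acting on a passivity-based controller are treated by a Lyapunov strictification in~\cite{Maz15}. Such results give sufficient conditions. They do not locate the noise level at which a design fails.

This paper locates that level for the observer of~\cite{WuLee}. At a large angular velocity error, the attitude error sweeps rapidly through $\SO$, and the observer dissipates its Lyapunov function only at a bounded average rate. White noise feeds that function at a comparable rate. The main step is to find the least possible average dissipation when the inertia matrix, seen from the inertial frame, varies as fast as the error itself. We solve this optimal control problem exactly for inertia ratios up to three, which covers every body admitted by the separation-type property of~\cite{WuLee}.

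The mechanism has precedents. About a fixed axis the observer is a second-order phase-locked loop, whose slow pull-in is classical~\cite{Vit66}. The recurrence and power-law tails of processes with drift inversely proportional to the state are studied in~\cite{Lam60,Men95}. Closest in spirit is Hairer's work on oscillators driven by a heat bath~\cite{Hai09}, where correcting the energy by averaging reveals a critical noise level; rotor chains are treated similarly in~\cite{Cun15}. We borrow that method. The dissipation bound on $\SO$, which holds for arbitrary motions of the body, and the resulting margins appear to be new.

The contributions are (i) the exact worst-case margin for each moment of the estimation error, when the inertia ratio is at most three or the angular velocity has bounded moments, (ii) the same margin for the velocity-free control system, for diagonal inertia matrices of ratio at most three, and (iii) a proof that no choice of gains or smooth error function keeps all moments bounded under isotropic noise, with exact thresholds for a spherical body with equal weights. For larger inertia ratios and unrestricted motions, we obtain only an upper bound on the margin.

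Section~\ref{sec:dyn} describes the model, and Section~\ref{sec:diss} proves the dissipation bound. The noise margin is derived in Section~\ref{sec:margin}, and isotropic examples are given in Section~\ref{sec:ex}.

\section{Attitude Dynamics with Torque Noise}\label{sec:dyn}

Let $R\in\SO$ be the attitude of a rigid body and let $\w\in\Re^3$ be its angular velocity in the inertial frame. The inertia matrix $J_0$ in the body frame has smallest and largest eigenvalues $\lam_m$ and $\lam_M$, and $\lam_M/\lam_m$ is the \textit{inertia ratio}. Put $J=RJ_0R^\T$ and $A=J^{-1}$. The equations of motion are
\begin{align}
\dot R=\hat\w R,\qquad d(J\w)=\tau\,dt+\Sigma\,dW. \label{eq:eom}
\end{align}
Here $\hat xy=x\times y$, the inverse of the hat map is $\vee$, $\tau$ is the known torque, and $W$ is a standard Brownian motion in $\Re^3$. As in the theory of noise-to-state stability~\cite{Den01}, only a bound on the covariance is given. The noise has \textit{intensity at most $\sigma^2$} if $\Sigma(t)\in\Re^{3\times3}$ is progressively measurable and $\tr[\Sigma\Sigma^\T]\le\sigma^2$.

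Let $G_E=\diag[\ep_1,\ep_2,\ep_3]$ have positive entries, which are distinct unless stated otherwise. For estimates $(\bar R,\bar\w)\in\SO\times\Re^3$, define
\begin{gather*}
Q=R\bar R^\T,\qquad p=J(\w-\bar\w),\\
\Psi=\tfrac12\tr[G_E(I-Q)],\qquad e=\tfrac12(QG_E-G_EQ^\T)^\vee.
\end{gather*}
We write $\partial_\xi$ for the derivative along the vector field $\dot Q=\hat\xi Q$, so that $\partial_\xi\Psi=e\cdot\xi$. The observer of~\cite{WuLee}, with scalar gains $k_E,k_v>0$, is
\begin{gather}
\tfrac{d}{dt}(J\bar\w)=\tau+\tfrac12k_EAe,\label{eq:obs}\\
\dot{\bar R}=[Q^\T(\bar\w+k_vAe)]^\wedge\bar R.\nonumber
\end{gather}
Its errors satisfy
\begin{align}
dp&=-\tfrac12k_EAe\,dt+\Sigma\,dW,\label{eq:p}\\
\dot Q&=[A(p-k_ve)]^\wedge Q.\label{eq:Q}
\end{align}
The same equations hold if the noise corrupts the torque signal supplied to the observer instead of acting on the body. To cover both cases, a \textit{motion} means any adapted solution of $\dot R=\hat\w R$ on $[0,\infty)$ with $\w$ continuous. It may depend on the estimates through any controller. Initial errors are deterministic.

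For $\U=\|p\|^2+k_E\Psi$, It\^o's formula gives
\begin{align}
d\U=\big(\tr[\Sigma\Sigma^\T]-k_Ek_v\,e\cdot Ae\big)dt+2p\cdot\Sigma\,dW.\label{eq:U}
\end{align}
Since $\lam_m\|\w-\bar\w\|\le\|p\|\le\lam_M\|\w-\bar\w\|$, the results are stated for $p$. We call $p$ \textit{bounded in probability} if $\sup_t\Pb(\|p(t)\|>x)\to0$ as $x\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Dissipation at Large Estimation Errors}\label{sec:diss}

In this section, the average of $e\cdot Ae$ is bounded from below along the fast part of \refeqn{Q}.

\subsection{Attitude Error Function}

Let $q=(q_0,\vec q)=(q_0,q_1,q_2,q_3)$ be a unit quaternion representing $Q$. The error function is the quadratic form $\Psi=\sum_i\psi_iq_i^2$, where
\begin{align*}
(\psi_0,\psi_1,\psi_2,\psi_3)=(0,\ \ep_2+\ep_3,\ \ep_3+\ep_1,\ \ep_1+\ep_2).
\end{align*}
These are the values of $\Psi$ at its critical points, namely $D_0=I$ and the half-turns $D_1,D_2,D_3$ about the coordinate axes. Define
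\begin{align}
\Delta=\min_{i\ne j}|\psi_i-\psi_j|,\qquad
\Gamma=\frac{k_Ek_v\Delta^2}{8\lam_M}.\label{eq:Gamma}
\end{align}

\begin{prop}\label{prop:e}
Let $\delta$ be the distance from $\Psi$ to the set $\{\psi_0,\ldots,\psi_3\}$. For each $i$, the following hold:
\begin{enumerate}[(i)]
\item $\|e\|^2\ge\max\{\delta^2,\ \delta(\Delta-\delta)\}$,
\item $\|e\|^2\ge\Delta^2q_i^2(1-q_i^2)$,
\item $\|e\|^2\ge\Delta^2(\frac34-q_i^2)$ if $|\Psi-\psi_i|\le\Delta/2$.
\end{enumerate}
\end{prop}

\begin{proof}
The equation $\dot Q=\hat\xi Q$ lifts to $\dot q=\frac12\xi q$, and $\xi\mapsto\xi q$ is an isometry onto $q^\perp$. Hence $\|e\|$ is half the norm of the gradient of $\Psi$ on the unit sphere, that is,
\begin{align*}
\|e\|^2=\sum_jq_j^2(\psi_j-\Psi)^2=\sum_{j<k}q_j^2q_k^2(\psi_j-\psi_k)^2.
\end{align*}
The second expression gives (ii). Let $\psi<\psi'$ be consecutive critical values with $\psi\le\Psi\le\psi'$. The inequality $\sum_jq_j^2(\psi_j-\psi)(\psi_j-\psi')\ge0$ reads $\|e\|^2\ge(\Psi-\psi)(\psi'-\Psi)$, which gives (i). Finally,
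$\|e\|^2=\sum_jq_j^2(\psi_j-\psi_i)^2-(\Psi-\psi_i)^2$ gives (iii).
\end{proof}

\subsection{Least Average Dissipation}

We freeze the direction $n$ of $p$ and regard $B=\lam_MA$ as an input chosen by an adversary. Let $\mathcal B$ be the set of symmetric matrices with $I\le B\le3I$.

\begin{prop}\label{prop:diss}
The following properties hold.
\begin{enumerate}[(i)]
\item Let $n$ be a unit vector, let $B(t)\in\mathcal B$ be measurable, and let $\dot Q=(Bn)^\wedge Q$. For every $T\ge0$,
\begin{align}
\int_0^Te\cdot Be\,dt\ge\frac{\Delta^2}{8}(T-1).\label{eq:diss}
\end{align}
\item For every $\eta>0$ there is a smooth function $\varphi(Q,n)$ on $\SO\times\mathsf S^2$ such that, for all $B\in\mathcal B$,
\begin{align}
e\cdot Be+\partial_{Bn}\varphi\ge\frac{\Delta^2}{8}-\eta.\label{eq:sub}
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
Scale $G_E$ so that $\Delta=1$, and put $\ell=8\,e\cdot Be-1$. Then $\ell\ge8\|e\|^2-1$, and (i) states that $\int_0^T\ell\,dt\ge-1$. We show that approaching a critical value and leaving it cost at least $\frac12$ each, while a stay near it gains at most $1$.

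\textit{Step 1: approaching and leaving.} Put $\delta_0=\sin^2(\pi/8)$. By Proposition~\ref{prop:e}(i), $\ell\ge0$ whenever $\delta\ge\delta_0$. Suppose that $\delta_0\le\delta\le\frac12$, and define
\begin{align*}
v=\delta(1-\delta)\in[\tfrac18,\tfrac14],\qquad \kappa=(v-\tfrac18)/\sqrt v.
\end{align*}
Then $0\le\kappa\le\sqrt v/2\le\|e\|/2$. For either sign, $x=e\pm\kappa n$ satisfies $\|x\|\ge\|e\|-\kappa\ge\|e\|/2$. Since $\|B-2I\|\le1$,
\begin{align*}
e\cdot Bx&\ge2e\cdot x-\|e\|\|x\|\\
&=\|e\|^2-\kappa^2+\|x\|(\|x\|-\|e\|)\\
&\ge\|e\|(\|e\|-\kappa)\ge\sqrt v(\sqrt v-\kappa)=\tfrac18.
\end{align*}
The third line uses that $y(y-\|e\|)$ increases for $y\ge\|e\|/2$. As $\dot\Psi=e\cdot Bn$, we obtain $\ell\ge8\kappa|\dot\Psi|$. With $\delta=\sin^2(\theta/2)$,
\begin{align*}
\int_{\delta_0}^{1/2}8\kappa\,d\delta=-\int_{\pi/4}^{\pi/2}\cos2\theta\,d\theta=\frac12.
\end{align*}
Thus $\int\ell\,dt\ge\frac12$ over any interval on which $\delta\ge\delta_0$ and $\delta$ takes both values $\delta_0$ and $\frac12$.

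\textit{Step 2: staying.} We claim that $\int\ell\,dt\ge-1$ over any interval on which $|\Psi-\psi_i|\le\frac12$ for a fixed $i$. Right multiplication by a basis quaternion permutes the $q_j^2$ and preserves the equation $\dot q=\frac12\xi q$, where $\xi=Bn$. We may therefore assume that the coordinate attached to $\psi_i$ is $q_0$. At each point, choose the sign of $q$ so that $q_0\ge0$.

Write $q=z+z_\perp$, where $z=q_0+(n\cdot\vec q)n$. For $q_0>0$, we have $z=\rho\exp(n\alpha/2)$ with $q_0\le\rho\le1$ and $|\alpha|<\pi$. If $\xi_\perp$ is the part of $\xi$ orthogonal to $n$, then $2\dot z=(n\cdot\xi)nz+\xi_\perp z_\perp$. Hence
\begin{align*}
|\dot\alpha-n\cdot\xi|\le\|\xi_\perp\|\sqrt{1-\rho^2}/\rho.
\end{align*}
From $\|\xi-2n\|\le1$ and the Cauchy--Schwarz inequality,
\begin{align}
\dot\alpha\ge2-1/\rho,\qquad|\dot q_0|\le\tfrac32.\label{eq:alpha}
\end{align}
Let $\Phi(\alpha)=\frac12\sin2\alpha$ for $|\alpha|\le\pi/4$, and $\Phi(\alpha)=\frac12\mathrm{sign}(\alpha)$ otherwise. The function
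\begin{align*}
\phi=\min\{1,2q_0\}\,\Phi(\alpha),
\end{align*}
extended by zero to $q_0=0$, is Lipschitz on $\SO$ and satisfies $|\phi|\le\frac12$. It suffices to show that $\ell+\dot\phi\ge0$ almost everywhere. Put $w=q_0^2$ and consider three cases.

First, let $w\ge\frac12$. Proposition~\ref{prop:e}(ii) gives $\ell\ge8w(1-w)-1$. If $|\alpha|\ge\pi/4$, then $w\le\cos^2(\pi/8)$, so $\ell\ge0$, while $\dot\phi=0$. Otherwise, $w_1=\cos^2(\alpha/2)>0.85$, $w=\rho^2w_1$, and $\Phi'=1-8w_1(1-w_1)\in[0,1]$. By \refeqn{alpha},
\begin{align*}
\ell+\dot\phi&\ge8(w_1-w)(w_1+w-1)-(1/\rho-1)\\
&\ge(1-\rho^2)\Big(8\cdot0.85\cdot0.35-\frac1{\rho+\rho^2}\Big)\ge0,
\end{align*}
because $\rho^2\ge\frac12$.

Second, let $\frac14\le w\le\frac12$. Then $\ell\ge\frac12$ by Proposition~\ref{prop:e}(ii). Also $\rho\ge\frac12$, so $\dot\alpha\ge0$ and $\dot\phi\ge0$.

Third, let $0<q_0<\frac12$. Proposition~\ref{prop:e}(iii) gives $\ell\ge5-8q_0^2$, and \refeqn{alpha} gives
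\begin{align*}
\dot\phi=2q_0\Phi'\dot\alpha+2\Phi\dot q_0\ge(4q_0-2)-\tfrac32.
\end{align*}
Thus $\ell+\dot\phi\ge\frac32+4q_0(1-2q_0)>0$. On the set of times where $q_0=0$, we have $\ell\ge5$ and $\dot\phi=0$ almost everywhere. This proves the claim.

\textit{Step 3: summation.} Split $\{t\in[0,T]:\delta<\frac12\}$ into its component intervals. The nearest critical value is constant on each. Only finitely many contain a time with $\delta\le\delta_0$, and $\ell\ge0$ outside these. Divide each of them at the first and the last such time. The middle piece contributes at least $-1$ by Step~2. Each outer piece contributes at least $\frac12$ by Step~1, unless it is cut off at $0$ or $T$, in which case it contributes at least zero. At most two pieces are cut off, which shows (i).

For (ii), fix $n$ and use the storage construction of~\cite{Wil72}. Let $S(Q)$ be the infimum of $\int_0^T(e\cdot Be-\frac18)\,dt$ over all $T\ge0$ and all inputs, starting from $Q$. It is bounded by (i), and upper semicontinuous as an infimum of continuous functions. Along every trajectory,
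\begin{align*}
S(Q(0))\le\int_0^t(e\cdot Be-\tfrac18)\,dt'+S(Q(t)).
\end{align*}
If $Q(t)$ is a trajectory, so is $Q(t)P$ for each $P\in\SO$. Average this inequality over $P$ with a smooth probability density concentrated near $I$, take $B$ constant, and let $t\to0$. The average of $S(QP)$ is smooth in $Q$, and it satisfies \refeqn{sub} with $\eta/2$ if the density is sufficiently concentrated. By compactness of $\SO\times\mathcal B$, the same function satisfies \refeqn{sub} for all directions near $n$. Since \refeqn{sub} is affine in $\varphi$ and contains no derivative in $n$, a partition of unity on $\mathsf S^2$ shows (ii).
\end{proof}

\section{Torque Noise Margin}\label{sec:margin}

In this section, Proposition~\ref{prop:diss} is used to correct $\U$ so that its drift can be compared with a constant.

\subsection{Scalar Comparison}

The following criteria are of the kind used in~\cite{Lam60,Men95,Hai09}. We need them without the Markov property, since the motion is arbitrary.

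\begin{prop}\label{prop:comp}
Let $V\ge1$ be an It\^o process with a deterministic initial value, drift $b$, and quadratic variation rate $a$. Let $s,m>0$ and $b_0\in\Re$.
\begin{enumerate}[(i)]
\item Suppose that
\begin{align*}
b\le b_0+\zeta/\sqrt V,\qquad a\le4s^2V+\zeta\sqrt V,
\end{align*}
where $\zeta\ge0$ and $\sup_t\E\zeta^k<\infty$ for all $k$. If $b_0+ms^2<0$, then $\sup_t\E V^{m/2}<\infty$.
\item Suppose that $|V-\|p\|^2|\le C$, where $p$ is a scalar or vector process with bounded drift and noise $s\,dW$, and that
\begin{align*}
b\ge b_0-C/\sqrt V,\qquad|a-4s^2V|\le C\sqrt V.
\end{align*}
If $p$ is bounded in probability, then $b_0<0$ and, for all large $x$,
\begin{align}
\liminf_{T\to\infty}\frac1T\int_0^T\!\Pb(x\le V<2x)\,dt\ge c\,x^{b_0/(2s^2)}.\label{eq:tail}
\end{align}
In any case, $\sup_t\E\|p\|^m=\infty$ if $b_0+ms^2\ge0$.
\item If the inequalities assumed in (ii) hold with $b_0>2s^2$, for $p$ of the same form, then $\|p\|\to\infty$ almost surely.
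\end{enumerate}
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Below, $r=\|p\|$ and $n=p/r$. Each function $V$ is specified for large $r$. It is understood that the terms added to $\U$ are smoothly cut off near $p=0$, and that a large constant is added so that $V\ge1$.

\subsection{Worst-Case Noise}

The main result shows that the constant $\Gamma$ in \refeqn{Gamma} is the exact margin.

\begin{prop}\label{prop:main}
Consider \refeqn{p}, \refeqn{Q}, and let $m,\sigma>0$.
\begin{enumerate}[(i)]
\item Assume that $\lam_M\le3\lam_m$, or that $\sup_t\E\|\w\|^k<\infty$ for all $k$. If
\begin{align}
(m+1)\sigma^2<\Gamma,\label{eq:margin}
\end{align}
then $\sup_t\E\|p\|^m<\infty$ for every initial error and every noise of intensity at most $\sigma^2$. In particular, $p$ is bounded in probability if $\sigma^2<\Gamma$.
\item For any $J_0$ and $G_E$, there are a coordinate vector $u$ and an index $i$ with the following property. Let a principal axis of moment $\lam_M$ remain along $u$, let $(Q(0),p(0))=(D_i,0)$, and let $\Sigma=\sigma uu^\T$. If \refeqn{margin} fails, then $\sup_t\E\|p\|^m=\infty$. If $\sigma^2\ge\Gamma$, then $p$ is not bounded in probability. If $\sigma^2<\Gamma$, then for all large $x$,
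\begin{align*}
\liminf_{T\to\infty}\frac1T\int_0^T\Pb(\|p\|\ge x)\,dt\ge c\,x^{1-\Gamma/\sigma^2}.
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\Gamma'$ with $(m+1)\sigma^2<\Gamma'<\Gamma$, and take $\varphi$ from Proposition~\ref{prop:diss}(ii) with $\eta$ small. If $\lam_M\le3\lam_m$, put $\tilde\varphi=\varphi$ and apply \refeqn{sub} with $B=\lam_MA$. Otherwise, put
\begin{align*}
\tilde\varphi(Q,n,R)=\frac{\varphi(Q,An/\|An\|)}{\lam_M\|An\|},
\end{align*}
apply \refeqn{sub} with $B=I$, and use $e\cdot Ae\ge\|e\|^2/\lam_M$. In both cases,
\begin{align*}
k_Ek_v\,(e\cdot Ae+\partial_{An}\tilde\varphi)\ge\Gamma'.
\end{align*}
Consider the Lyapunov function
\begin{align}
V=\U-k_Ek_v\,\tilde\varphi/r.\label{eq:V}
\end{align}
The term $Ap=rAn$ in \refeqn{Q} changes $\tilde\varphi/r$ at the rate $\partial_{An}\tilde\varphi$. The other terms of \refeqn{p} and \refeqn{Q} contribute $O(1/r)$ to its drift. In the second case, the variation of $R$ adds $O(\|\w\|/r)$. Moreover, $\nabla_pV=2p+O(r^{-2})$, so that $\|\nabla_pV\|^2\le4V$ once the additive constant is large. From \refeqn{U},
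\begin{align*}
b\le\sigma^2-\Gamma'+\zeta/\sqrt V,\qquad a\le4\sigma^2V,
\end{align*}
with $\zeta=C$ in the first case and $\zeta=C(1+\|\w\|)$ in the second. Proposition~\ref{prop:comp}(i) with $s=\sigma$ shows (i).

Next, choose $i,j$ with $\psi_j-\psi_i=\Delta$. The product $D_jD_i$ is a half-turn about a coordinate vector $u$. On the circle $Q=\exp(\theta\hat u)D_i$, the matrix $QG_E$ is block diagonal with respect to $u$ and $u^\perp$, so $e$ is parallel to $u$. Since $\Psi=\psi_i+\Delta\sin^2(\theta/2)$ there, $e=\frac12\Delta\sin\theta\,u$. As $Au=u/\lam_M$, the solution stays on this circle, with $p=Pu$ and
\begin{align}
dP&=-\frac{k_E\Delta}{4\lam_M}\sin\theta\,dt+\sigma\,d(u\cdot W),\label{eq:axis}\\
\lam_M\dot\theta&=P-\tfrac12k_v\Delta\sin\theta.\nonumber
\end{align}
The dissipation is $k_Ek_v\,e\cdot Ae=\Gamma(1-\cos2\theta)$. Hence
\begin{align}
V=\U-\frac{\Gamma\lam_M\sin2\theta}{2P}\label{eq:Vaxis}
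\end{align}
has $b=\sigma^2-\Gamma+O(1/r)$ and $a=4\sigma^2V+O(1)$. Apply Proposition~\ref{prop:comp}(ii) to $P$ with $s=\sigma$ and $b_0=\sigma^2-\Gamma$. When $\sigma^2<\Gamma$, Proposition~\ref{prop:comp}(i) shows that $P$ is bounded in probability, so that \refeqn{tail} holds. This shows (ii).
\end{proof}

A body at rest with a noisy torque signal is allowed in both parts, so \refeqn{margin} cannot be weakened. For example, the mean square error is guaranteed to be bounded exactly when $\sigma^2<\Gamma/3$.

The formula also limits what can be achieved by tuning the weights. Since $3\Delta\le\max_i\psi_i<\tr[G_E]$,
\begin{align*}
\Gamma<\frac{k_Ek_v\,\tr[G_E]^2}{72\lam_M},
\end{align*}
and this bound is approached as the weights tend to the proportions $2:1:0$. The weights $(1.1,1,0.9)$ used in~\cite{WuLee} give $\Delta=0.1$. The weights $(1.9,1,0.1)$ have the same sum and, for the same scalar gains, an 81 times larger margin.

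This comparison concerns the worst case. When $\Delta$ is a difference of two weights, the example in (ii) starts at an undesired equilibrium. The same proof gives an example with zero initial error, with $\Delta$ replaced by $\min_{i\ne j}(\ep_i+\ep_j)$.

The constant $\Gamma$ is also critical for deterministic torques that fade with time.

\begin{prop}
Replace $\Sigma\,dW$ in \refeqn{p} by $\tau_d(t)\,dt$, where $\tau_d$ is bounded and measurable.
\begin{enumerate}[(i)]
\item Assume that $\lam_M\le3\lam_m$ or that $\w$ is bounded. If $\limsup_{t\to\infty}t\|\tau_d\|^2<\Gamma$, then $p$ is bounded.
\item For every $\mu>\Gamma$ and every motion as in Proposition~\ref{prop:main}(ii), there are an initial error and a torque with $t\|\tau_d\|^2\le\mu$ for which $\|p\|\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), choose $\mu<\Gamma'<\Gamma$ with $t\|\tau_d\|^2\le\mu$ for large $t$. For $\eta$ small, the function \refeqn{V} satisfies $\dot V\le-\Gamma'+2\sqrt{\mu V/t}$ when $t$ is large and $V$ is at least some constant $V_0$. In that region,
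\begin{align*}
t\,\frac{d}{dt}\frac Vt=\dot V-\frac Vt\le\mu-\Gamma'<0.
\end{align*}
As $V/t>0$, it follows that $V\le V_0$ at arbitrarily late times. For large $t$, we have $\dot V<0$ at $V=V_0$, which shows (i).

For (ii), apply $\tau_d=\sqrt{\mu/(t+t_0)}\,u$ to \refeqn{axis} with $P(0)>0$. At $V=\mu(t+t_0)$, the function \refeqn{Vaxis} satisfies $\dot V=2\mu-\Gamma+O(t_0^{-1/2})>\mu$ if $t_0$ is large. Thus $V(0)>\mu t_0$ implies $V(t)>\mu(t+t_0)$ for all $t$.
\end{proof}

\subsection{Attitude Tracking without Angular Velocity Measurements}

Let $\dot R_d=R_d\hat\W_d$, with $\W_d$ and $\dot\W_d$ bounded. Put $Q_d=R^\T R_d$ and $e_R=\frac12(GQ_d^\T-Q_dG)^\vee$, where $G$ is diagonal and positive definite. For $k_R,k_\W>0$, the velocity-free controller of~\cite{WuLee} is
\begin{align}
R^\T\tau={}&-k_Re_R-k_\W(R^\T\bar\w-Q_d\W_d)\nonumber\\
&+J_0Q_d\dot\W_d+(Q_d\W_d)\times J_0Q_d\W_d.\label{eq:ctrl}
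\end{align}
The separation-type property given there assumes $\lam_M/\lam_m<\tr[G_E]/\|G_E\|$, which implies $\lam_M<3\lam_m$.

\begin{prop}\label{prop:loop}
Consider \refeqn{eom} with the observer \refeqn{obs} and the controller \refeqn{ctrl}.
\begin{enumerate}[(i)]
\item The estimate $\bar\w$ is bounded by a deterministic constant.
\item If $\lam_M\le3\lam_m$ and \refeqn{margin} holds, then $\sup_t\E\|\w\|^m<\infty$ for every initial state and every noise of intensity at most $\sigma^2$.
\item If $J_0$ is diagonal and \refeqn{margin} fails, then $\sup_t\E\|\w\|^m=\infty$ for some constant $R_d$, some initial state, and some constant $\Sigma$ of intensity $\sigma^2$.
\end{enumerate}
\end{prop}

\begin{proof}
From \refeqn{obs} and \refeqn{ctrl}, the derivative of $J\bar\w$ is $-k_\W A(J\bar\w)$ plus uniformly bounded terms. Since $A\ge I/\lam_M$, this shows (i). Then $\w=\bar\w+Ap$ and Proposition~\ref{prop:main}(i) give (ii).

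For (iii), take $u$, $D_i$, and $\Sigma$ from Proposition~\ref{prop:main}(ii). Let $u_0$ be a body coordinate vector of moment $\lam_M$, and choose $R_d$ with $R_du_0=u$. Start from $R=R_d$, $Q=D_i$, and $\w=\bar\w=0$. If $Ru_0=u$, then $Q_d$ is a rotation about the eigenvector $u_0$ of $G$, so $Re_R$ is parallel to $u$. The solution is therefore a rotation about $u$, with all torques and velocities parallel to $u$. Proposition~\ref{prop:main}(ii) and (i) show (iii).
\end{proof}

Thus the large estimation errors are real spins of the body, during which the estimate stays bounded. The threshold does not involve $k_R$ or $k_\W$.

\section{Examples with Isotropic Noise}\label{sec:ex}

The example in Proposition~\ref{prop:main}(ii) uses noise about one axis and a special initial error. We now take $\Sigma=sI$ with $s>0$, and allow any initial error.

\subsection{Arbitrary Body and Error Function}

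\begin{prop}\label{prop:iso}
Let $\Psi\ge0$ be any smooth function on $\SO$, define $e$ by $\partial_\xi\Psi=e\cdot\xi$, and put $\bar\Gamma=k_Ek_v\max\|e\|^2/\lam_m$. For every $J_0$, every motion, and every initial error,
\begin{enumerate}[(i)]
\item $\sup_t\E\|p\|^m=\infty$ if $m>0$ and $(m+3)s^2\ge\bar\Gamma$,
\item $\|p\|\to\infty$ almost surely if $s^2>\bar\Gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
Equation \refeqn{U} remains valid. For $V=\U+1$, it gives $b\ge3s^2-\bar\Gamma$ and $a=4s^2V+O(1)$. Parts (ii) and (iii) of Proposition~\ref{prop:comp} apply.
\end{proof}

However weak the noise is, some moment is therefore unbounded. In the closed loop of Proposition~\ref{prop:loop}, part (ii) means that the body spins up without bound with probability one.

\subsection{Spherical Body with Equal Weights}

The isotropic thresholds can be computed in the limiting case $G_E=I$. Here $\Delta=0$, and there are fast rotations within the set of half-turns that dissipate nothing. The proof has to show that the noise ejects the error from them quickly.

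\begin{prop}
Let $J_0=\lam I$, $G_E=I$, $\Sigma=sI$, and $\Gamma_1=k_Ek_v/(2\lam)$. For every motion and every initial error,
\begin{enumerate}[(i)]
\item $\sup_t\E\|p\|^m<\infty$, for $m>0$, if and only if $(m+3)s^2<\Gamma_1$,
\item $p$ is bounded in probability if and only if $3s^2<\Gamma_1$,
\item the probability that $\|p\|\to\infty$ is one if $s^2>\Gamma_1$, and zero if $s^2<\Gamma_1$.
\end{enumerate}
\end{prop}

\begin{proof}
The error is a Markov process with generator $L=(r/\lam)\partial_n+L_0$, where $L_0$ collects \refeqn{p} and the term $-k_ve/\lam$ of \refeqn{Q}. We have $e=2q_0\vec q$, and that term moves $q$ according to
\begin{align}
\lam\dot q_0=k_vq_0(1-q_0^2),\qquad\lam\dot{\vec q}=-k_vq_0^2\vec q.\label{eq:grad}
\end{align}
Define $Z=(Z_1,Z_2)=(rq_0,\,p\cdot\vec q)$ and $y=\|Z\|^2/r^2\in[0,1]$. The flow of $\partial_n$ rotates $Z$ at the rate $\frac12$ and fixes $y$. Let $\langle f\rangle$ be the average of $f$ along this flow, and let $f^\sharp$ be the solution of $\partial_nf^\sharp=f-\langle f\rangle$ with zero average. From $\langle q_0^2\rangle=y/2$ and $\langle q_0^4\rangle=3y^2/8$,
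\begin{align*}
2\langle\|e\|^2\rangle=1+(1-y)(3y-1).
\end{align*}
Equations \refeqn{U} and \refeqn{grad} give
\begin{align*}
L\U&=3s^2-2\Gamma_1\|e\|^2,\\
\tfrac12k_ELy&=2\Gamma_1q_0^2(1-y)+O(1/r).
\end{align*}

We first bound the drift from below. We have $L(\U+k_Ey)=3s^2+f+O(1/r)$, where $f$ is a smooth function of $(Q,n)$ with $\langle f\rangle=-\Gamma_1+\Gamma_1(1-y)^2$. Hence $V=\U+k_Ey-\lam f^\sharp/r$ satisfies the assumptions of Proposition~\ref{prop:comp}(ii) with $b_0=3s^2-\Gamma_1$. This shows necessity in (i) and (ii). Proposition~\ref{prop:comp}(iii) gives the divergence in (iii).

For an upper bound, fix $\eta>0$ and put
\begin{align*}
N=\|Z\|^2+\eta=p\cdot Mp+\eta,\qquad M=q_0^2I+\vec q\,\vec q^{\,\T}.
\end{align*}
Here $\tr[M]=1+2q_0^2$, $\|Mp\|^2=Z_2^2+q_0^2\|Z\|^2$, and $\|e\|\le2|q_0|\le2\|Z\|/r$. Therefore,
\begin{align*}
\tfrac12k_EL\log N={}&2\Gamma_1(1-y)\frac{Z_1^2}{N}\\
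&+\frac{k_Es^2}{2}\,\frac{N-2Z_2^2}{N^2}+O(1/r).
\end{align*}
For $V_1=\U+\frac12k_E(3y-\log N)$, write $LV_1=3s^2+f+O(1/r)$, where $f$ now collects the explicit terms in the three formulas above. Its average is
\begin{align*}
\langle f\rangle&=-\Gamma_1+\eta\Big(\frac{\Gamma_1(1-y)}{N}-\frac{k_Es^2}{2N^2}\Big)
\le-\Gamma_1+\frac{\eta\,\Gamma_1^2}{2k_Es^2}.
\end{align*}

Since $\partial_n(Z_1Z_2)=\frac12(Z_1^2-Z_2^2)$, the function $f^\sharp$ is a smooth function of $(Q,n)$ plus constant multiples of $(1-y)Z_1Z_2/N$ and $Z_1Z_2/N^2$. The first derivatives of $Z_1Z_2/N$ and $Z_1Z_2/N^2$ in $Z$ are $O(1/(1+\|Z\|))$, and their second derivatives are bounded. The flow \refeqn{grad} moves $Z$ at the speed $O(\|Z\|)$, and the first two derivatives of $Z$ in $p$ are bounded for $r\ge1$. It follows that $f^\sharp$, $\nabla_pf^\sharp$, and $L_0f^\sharp$ are bounded for $r\ge1$.

Consequently, $V=V_1-\lam f^\sharp/r=r^2+O(\log r)$ satisfies $a=4s^2V+O(\sqrt V)$ and
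\begin{align*}
b\le3s^2-\Gamma_1+\frac{\eta\,\Gamma_1^2}{2k_Es^2}+\frac C{\sqrt V}.
\end{align*}
For small $\eta$, Proposition~\ref{prop:comp}(i) shows sufficiency in (i) and (ii). If $s^2<\Gamma_1$ and $\eta$ is small, the drift $(b-a/(2V))/V$ of $\log V$ is negative above some level $V_0$. Started at any integer time and stopped when $V\le V_0$, the process $\log V$ is a nonnegative local supermartingale and has a finite limit. Thus $V\to\infty$ has probability zero, which completes (iii).
\end{proof}

\appendix[Proof of Proposition~\ref{prop:comp}]

For (i), choose $\gamma>1+m/2$ such that $c_0=-b_0-2s^2(\gamma-1)>0$. With $c_1=mc_0/(4\gamma)$, define
\begin{align*}
F(V,h)=V^\gamma(V+c_1h)^{m/2-\gamma},\qquad h\ge0.
\end{align*}
The ratio $VF_V/F$ lies in $[m/2,\gamma]$ and does not increase with $V$. Hence
\begin{align*}
VF_{VV}\le(\gamma-1)F_V,\qquad-F_h\le c_1\gamma F/V\le\tfrac12c_0F_V.
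\end{align*}
For a fixed $T$, the drift of $F(V(t),T-t)$ is therefore at most $F_V(-c_0/2+\gamma\zeta/\sqrt V)$. This is positive only if $\sqrt V<2\gamma\zeta/c_0$, and then it is at most
\begin{align*}
C\zeta^{2\gamma-1}\big(1+c_1(T-t)\big)^{m/2-\gamma}.
\end{align*}
The exponent $m/2-\gamma$ is less than $-1$. Localization and Fatou's lemma give $\E V(T)^{m/2}\le V(0)^{m/2}+C$, with $C$ independent of $T$. This shows (i).

For (ii), put $b_1=\min\{b_0,0\}$, $\gamma=1-b_1/(2s^2)\ge1$, and $f(V)=V^\gamma-V^{\gamma-1/4}$. Then
\begin{align*}
b_1f'+2s^2Vf''=\tfrac12s^2(\gamma-\tfrac14)V^{\gamma-5/4}.
\end{align*}
The error terms in the assumptions contribute only $O(V^{\gamma-3/2})$. Thus there is $V_0$ such that, for $V\ge V_0$, we have $f'>0$, $a\ge s^2V$, and $f(V)$ has nonnegative drift. Choose $r_0$ and $V_1$ such that $V_0+1\le V\le V_1-1$ on the shell $\mathcal S=\{r_0\le\|p\|\le r_0+1\}$.

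Suppose that $p$ is bounded in probability. At every time it lies in a fixed ball with probability at least $\frac12$. Since its drift is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality give a uniform positive lower bound on the conditional probability that it lies in $\mathcal S$ one time unit later. Hence $\Pb(p(t)\in\mathcal S)\ge c$ for all $t\ge1$.

For large $x$, choose a bounded $C^2$ function $H$ as follows. Its derivative vanishes below $f(V_0)$ and rises to $1$ at $f(V_1)$, independently of $x$ and with $H''>0$ in between. It equals $1$ up to $f(x)$, falls to zero at $f(2x)$ with $|H''|\le Cx^{-\gamma}$, and vanishes afterwards. By It\^o's formula, the drift of $H(f(V))$ is at least
\begin{align*}
c\,\mathbf 1\{p\in\mathcal S\}-Cx^{\gamma-1}\mathbf 1\{x\le V<2x\},
\end{align*}
with $c,C$ independent of $x$. Take expectations and average over $[0,T]$. Since $H$ is bounded, the left side of \refeqn{tail} is at least $cx^{1-\gamma}$.

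If $b_0\ge0$, then $\gamma=1$, and summing over the disjoint intervals with $x=2^k$ gives a total probability greater than one. Thus $b_0<0$, and \refeqn{tail} follows. If also $b_0+ms^2\ge0$, the same sum with the weights $x^{m/2}$ diverges, so $\sup_t\E V^{m/2}=\infty$. If $p$ is not bounded in probability, no positive moment is bounded. This shows (ii).

For (iii), choose $\beta>0$ with $b_0>2s^2(1+\beta)$. The drift of $V^{-\beta}$ is
\begin{align*}
-\beta V^{-\beta-1}\Big(b-\frac{(1+\beta)a}{2V}\Big),
\end{align*}
which is negative when $V$ is at least some $V_0$. By the It\^o--Tanaka formula, $\min\{V^{-\beta},V_0^{-\beta}\}$ is a bounded supermartingale, so it converges almost surely. The drift of $p$ is bounded and the increments of $W$ over unit intervals are almost surely unbounded. Hence $\limsup_{t\to\infty}V=\infty$, and the limit is zero. This shows (iii).

\end{document}
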